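\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Limits of isolated efficiency in convex multiobjective SIP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which sets of points can be isolated efficient solutions, with a common constant $\nu$, of a problem with $p\geq2$ convex $1$-Lipschitz objectives and arbitrarily many convex constraints. For fixed $p$, such solutions in the unit ball have $(p-1)$-dimensional measure $O(\nu^{-(p-1)/2})$, whatever the number of variables, and this order is attained. For the $N$ vertices of a regular simplex and fixed $p$, the best constant has exact order $N^{-1/2-2/(p-1)}$. Conversely, any $N\geq p$ points admit a constant of order $N^{-1/2-96/p}/\log N$, and for two objectives the worst case has exact order $N^{-5/2}$. It follows that boundedly many objectives suffice to isolate $N$ arbitrary points with constant $N^{-\alpha}$ when $\alpha>1/2$, whereas the number needed for $0\leq\alpha<1/2$ is $N^{1-2\alpha}$ up to logarithmic factors.
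\end{abstract}

\section{Introduction}

Consider the convex multiobjective semi-infinite programming (MOSIP) problem
\[
(P)\qquad\text{minimize }f(x):=(f_{1}(x),\ldots,f_{p}(x))\ \text{ subject to }g_{t}(x)\leq0,\ t\in T,
\]
where the objectives $f_{i}:\R^{n}\to\R$, $i\in I:=\{1,\ldots,p\}$, are convex, the constraint functions are convex and lower semicontinuous, and $T$ is an arbitrary set. The feasible set $S$ may be any nonempty closed convex set. Given $\nu>0$, a point $\widehat{x}\in S$ is an \emph{isolated efficient solution with constant} $\nu$ \cite{GGR}, or \emph{$\nu$-isolated} for short, if
\begin{equation}\label{def}
\max_{i\in I}\{f_{i}(x)-f_{i}(\widehat{x})\}\geq\nu\|x-\widehat{x}\|,\quad\forall x\in S.
\end{equation}
We write $E_{\nu}(P)$ for the set of these points. Since $\nu$ scales with $f$, we work with \emph{normalized} problems, that is, problems whose objectives are $1$-Lipschitz on $S$.

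Goberna and Kanzi \cite[Section 5]{GK} characterize isolated efficiency, under qualifications, through a perturbed Karush-Kuhn-Tucker (KKT) condition and through a gap function. They also point out that it survives perturbations of the objectives with Lipschitz constants smaller than $\nu$. Section 1 of the arXiv version of \cite{GK} further asserts that an isolated efficient solution is the only efficient solution, and bases a sensitivity analysis on this. The assertion is correct for $p=1$ but not for $p\geq2$: every real number is $1$-isolated for $f(x)=(x,-x)$. The optimality conditions of \cite{GK} do not depend on it.

Our aim is to find out what can take the place of uniqueness. We ask how large $E_{\nu}(P)$ can be, and how small $\nu$ must be before $E_{\nu}(P)$ can contain any $N$ points whatever. For a finite set $A\subset\R^{n}$ with at least two elements, let
\[
\nu_{p}(A):=\sup\{\nu>0\mid A\subseteq E_{\nu}(P)\text{ for some normalized }(P)\text{ with }p\text{ objectives}\},
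\]
with $\sup\emptyset:=0$. Let $\nu(N,p)$ be the infimum of $\nu_{p}(A)$ over all $N$-point sets in all dimensions. Upper bounds on $\nu_{p}(A)$ limit the radius with which the perturbed KKT condition can hold throughout $A$, whichever constraints and data qualifications are used.

The nearest earlier works fall into four groups:
\begin{itemize}
\item \cite{GK}, \cite{RS} and \cite{ZSK}, which relate isolation, robustness and multipliers at a single point.

\item \cite{AAC} and \cite{Zaj}, on the rectifiability of the singular sets of a convex function, and \cite{HHIKT}, where the efficient set of a smooth strongly convex problem is parametrized by the weights.

\item \cite{GP}, where smooth objectives are fitted numerically so that given data become Pareto critical. Neither convexity nor an isolation constant is imposed there.

\item \cite{EFN} and \cite{NN}, on terminal embeddings, which approximately preserve the distances from $N$ given points to all other points. Euclidean spaces admit such embeddings with $O(\log N)$ coordinates. Condition (\ref{def}) asks for a one-sided terminal embedding whose coordinates are convex.
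\end{itemize}
We know of no previous estimate of $\nu(N,p)$. Below, $c,C$ denote positive absolute constants and $c_{p},C_{p}$ positive constants depending only on $p$. We prove the following.
\begin{itemize}
\item For a normalized problem and $\varepsilon,\nu\leq1$, the unit ball contains at most $C_{p}(\varepsilon\sqrt{\nu})^{-(p-1)}$ points of $E_{\nu}(P)$ at mutual distances at least $\varepsilon$. For small $\varepsilon$ and $\nu$, this order is attained in sufficiently high dimension (Theorems \ref{size} and \ref{sizesharp}).

\item If $A_{N}$ is the vertex set of a regular simplex with $N$ vertices and $p\geq2$, then (Theorems \ref{upper} and \ref{simplex})
\[
c_{p}\,N^{-\frac12-\frac{2}{p-1}}\leq\nu_{p}(A_{N})\leq C_{p}\,N^{-\frac12-\frac{2}{p-1}}.
\]

\item For two objectives, no set is worse than the simplex by more than a constant factor: $\frac23N^{-5/2}\leq\nu(N,2)\leq CN^{-5/2}$ (Theorem \ref{two}). For all $2\leq p\leq N$ (Theorem \ref{main}),
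\begin{equation}\label{mainineq}
\frac{c}{\log(2N/p)}\sqrt{\frac{p}{N}}\;N^{-\frac{96}{p}}\leq\nu(N,p)\leq C(\log N)^{3}\sqrt{\frac{p}{N}}\;N^{-\frac{2}{p-1}}.
\end{equation}
\end{itemize}
Thus the number of objectives needed to isolate $N$ arbitrary points with constant $\nu$ has a threshold near $\nu=N^{-1/2}$ (Corollary \ref{threshold}). For $N^{-1/2}\leq\nu\leq1$ it is $\nu^{2}N$, up to a factor $O(\log^{2}(2/\nu))$. For large $N$ and $\nu\leq N^{-1/2}(\log N)^{-4}$ it is $1+\log N/\log(1/(\nu^{2}N))$, up to absolute constant factors. We do not remove the logarithms in (\ref{mainineq}), and for $p\geq3$ we do not decide whether the simplex is a worst set.

Section 2 fixes the notation and gives a way of building problems with prescribed isolated solutions. The other three sections contain the bounds for the isolated efficient set (Section 3), for the regular simplex (Section 4), and for arbitrary finite sets (Section 5).

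\section{Isolation constants}

As in \cite{GK}, $x'y$ is the scalar product, $\B_{n}$ is the closed Euclidean unit ball, and $\Delta_{+}^{p}$ is the set of nonnegative vectors in $\R^{p}$ whose entries add up to one. We denote by $\omega_{n}$ the volume of $\B_{n}$, by $\mathcal{H}^{d}$ the $d$-dimensional Hausdorff measure, by $\mathbf{1}$ the vector of ones, by $d_{S}$ the distance to $S$, and by $N_{S}(\widehat{x})$ the normal cone. We put $F_{\ast}(\widehat{x}):=\conv\bigcup_{i\in I}\partial f_{i}(\widehat{x})$. A set is \emph{$\varepsilon$-separated} if its points have mutual distances at least $\varepsilon$. Logarithms are natural, and the constants $c,C,c_{p},C_{p}$ may change from line to line. Recall that a regular simplex circumscribed about $\B_{d}$ has $d+1$ vertices of norm $d$.

In a normalized problem, $f_{i}$ can be replaced by $\inf_{y\in S}\{f_{i}(y)+\|\cdot-y\|\}$ without changing its values on $S$. Hence we always take the objectives to be $1$-Lipschitz on $\R^{n}$. In the definition of $\nu_{p}(A)$ one may restrict $S$ to $\conv A$, so $\nu_{p}(A)$ can be computed in the affine hull of $A$. Clearly $\nu_{p}(A)\leq1$, and $\nu(N,p)$ is nonincreasing in $N$ and nondecreasing in $p$.

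The first lemma is essentially contained in \cite[Section 5]{GK}; see also \cite{RS}, \cite{ZSK}. We include its proof because we need the constant and assume no qualification.

\begin{lemma}\label{kkt}
For $\widehat{x}\in S$ and $\nu>0$, the following are equivalent:\newline
$(i)$ $\widehat{x}\in E_{\nu}(P)$.\newline
$(ii)$ For each $w\in\nu\B_{n}$ there is $\lambda\in\Delta_{+}^{p}$ with $\lambda'(f(x)-f(\widehat{x}))\geq w'(x-\widehat{x})$ for all $x\in S$.\newline
$(iii)$ $\nu\B_{n}\subseteq F_{\ast}(\widehat{x})+N_{S}(\widehat{x})$.
\end{lemma}

\begin{proof}
Under $(i)$, the convex system $f_{i}(x)-f_{i}(\widehat{x})-w'(x-\widehat{x})<0$, $i\in I$, has no solution in $S$, and the theorem of the alternative \cite[Theorem 21.1]{Roc} gives $(ii)$. For the converse, take $w=\nu(x-\widehat{x})/\|x-\widehat{x}\|$. Finally, the inequality in $(ii)$ says that $\widehat{x}$ minimizes $\lambda'f(x)-w'x$ on $S$. By \cite[Theorems 23.8 and 27.4]{Roc}, this means that $w\in\sum_{i}\lambda_{i}\partial f_{i}(\widehat{x})+N_{S}(\widehat{x})$.
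\end{proof}

The perturbed KKT condition with radius $\nu$ is $(iii)$ with $N_{S}(\widehat{x})$ replaced by its subcone generated by the subgradients of the active constraints. So it implies $(i)$, and is equivalent to $(i)$ when $S=\R^{n}$. The next lemma shows that constraints change the attainable constants by a factor of at most three.

\begin{lemma}\label{union}
$(i)$ If $(P)$ is normalized and $\nu\leq1$, then every point of $E_{\nu}(P)$ is $(\nu/3)$-isolated for the normalized unconstrained problem with objectives $(f_{i}+2d_{S})/3$, $i\in I$.\newline
$(ii)$ $\nu(qm,qp)\geq\nu(m,p)/3$ for all integers $m\geq2$ and $p,q\geq1$.
\end{lemma}

\begin{proof}
$(i)$ Let $a\in E_{\nu}(P)$, and let $y$ be the projection of $x\in\R^{n}$ onto $S$. Then
\[
\max_{i}\{f_{i}(x)-f_{i}(a)\}+2d_{S}(x)\geq\nu\|y-a\|+\|x-y\|\geq\nu\|x-a\|.
\]
$(ii)$ Split $qm$ points into $q$ groups of size $m$, apply $(i)$ to a problem for each group, and list all the resulting objectives together. Additional objectives can only increase the left-hand side of (\ref{def}).
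\end{proof}

All our constructions have objectives that differ from each other by linear functions. Given a nonempty set $A\subseteq\R^{n}$ and $h:A\to\R$, we associate with $a\in A$ the \emph{cell}
\[
K_{a}:=\{z\in\R^{n}\mid z'(b-a)\leq h(b)-h(a),\ \forall b\in A\}.
\]

\begin{lemma}\label{real}
Let $0<r\leq L$, $z_{1},\ldots,z_{p}\in L\B_{n}$, and $Z:=\conv\{z_{1},\ldots,z_{p}\}$. Suppose that
\begin{equation}\label{meet}
(Z+w)\cap K_{a}\neq\emptyset,\quad\forall a\in A,\ \forall w\in r\B_{n}.
\end{equation}
Then there is a normalized unconstrained problem with $p$ objectives for which all points of $A$ are $r/(3L)$-isolated.
\end{lemma}

\begin{proof}
Put
\[
H(x):=\sup\{h(a)+z'(x-a)\mid a\in A,\ z\in K_{a}\cap2L\B_{n}\}.
\]
By (\ref{meet}), each $K_{a}\cap2L\B_{n}$ is nonempty, so the definition of the cells gives $H=h$ on $A$. Hence $H$ is finite, convex and $2L$-Lipschitz, and the functions $f_{i}(x):=(H(x)-z_{i}'x)/(3L)$ are convex and $1$-Lipschitz. Given $a\in A$ and $w\in r\B_{n}$, choose $\lambda\in\Delta_{+}^{p}$ with $z:=\sum_{i}\lambda_{i}z_{i}+w\in K_{a}$. Then $H(x)-H(a)\geq z'(x-a)$, that is, $\lambda'(f(x)-f(a))\geq w'(x-a)/(3L)$ for all $x$. Now apply Lemma \ref{kkt}.
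\end{proof}

Two elementary problems will serve for comparison.

\begin{example}\label{ex1}
For the $2n$ objectives $\pm x_{1},\ldots,\pm x_{n}$, every point of $\R^{n}$ is $n^{-1/2}$-isolated.
\end{example}

\begin{example}\label{ex2}
If $A$ has $N$ points, all of them are $1$-isolated for the $N$ objectives $\|x-a\|$, $a\in A$. Thus $\nu(N,N)=1$.
\end{example}

\section{Bounds for the isolated efficient set}

The following result is the substitute for uniqueness, to which it reduces when $p=1$. Its proof combines the idea of exact regularization \cite{MM} with Minty's parametrization of a monotone relation \cite{Min}.

\begin{theorem}[Size of the isolated efficient set]\label{size}
Let $(P)$ be normalized, $\nu>0$, and $E:=E_{\nu}(P)\cap\B_{n}$. There is a map $\Phi:E\to(1+\sqrt{p})\B_{p-1}$ such that
\[
\|\Phi(a)-\Phi(b)\|\geq2\sqrt{\nu}\,\|a-b\|,\quad\forall a,b\in E.
\]
Consequently:\newline
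$(i)$ Every $\varepsilon$-separated subset of $E$ has at most $\big(1+\frac{1+\sqrt{p}}{\varepsilon\sqrt{\nu}}\big)^{p-1}$ elements.\newline
$(ii)$ $\mathcal{H}^{p-1}(E)\leq\omega_{p-1}\big(\frac{1+\sqrt{p}}{2\sqrt{\nu}}\big)^{p-1}$.
\end{theorem}

\begin{proof}
For $a\in E$, let $\lambda_{a}$ be given by Lemma \ref{kkt}$(ii)$ with $w=-\nu a$. Adding the inequalities for $a$ and $b$, we obtain
\[
(\lambda_{a}-\lambda_{b})'(f(b)-f(a))\geq\nu\|a-b\|^{2}.
\]
Let $\Pi$ be the orthogonal projection of $\R^{p}$ onto $\mathbf{1}^{\perp}$, which we identify with $\R^{p-1}$. The vector $\Phi(a):=\Pi(\lambda_{a}-f(a)+f(0))$ has norm at most $1+\sqrt{p}$. Moreover, $\Phi(a)-\Phi(b)=u+v$, where $u:=\lambda_{a}-\lambda_{b}\in\mathbf{1}^{\perp}$ and $v:=\Pi(f(b)-f(a))$. Hence
\[
\|\Phi(a)-\Phi(b)\|^{2}\geq4u'v\geq4\nu\|a-b\|^{2}.
\]
For $(i)$, the open balls of radius $\varepsilon\sqrt{\nu}$ around the images are disjoint, and we compare volumes. For $(ii)$, the inverse of $\Phi$ is Lipschitz with constant $1/(2\sqrt{\nu})$.
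\end{proof}

\begin{theorem}[Sharpness of the size bounds]\label{sizesharp}
For each $p\geq2$ there is $c_{p}>0$ with the following property. For every $\nu\in(0,c_{p}]$ there is a normalized problem with $p$ objectives, in a dimension $n$ depending on $p$ and $\nu$, such that $E:=E_{\nu}(P)\cap\B_{n}$ satisfies $\mathcal{H}^{p-1}(E)\geq c_{p}\nu^{-(p-1)/2}$ and contains, for every $\varepsilon\in(0,c_{p}]$, an $\varepsilon$-separated set with at least $c_{p}(\varepsilon\sqrt{\nu})^{-(p-1)}$ elements.
\end{theorem}

\begin{proof}
Let $d:=p-1$. Fix a smooth map $\psi:\R^{d}\to\R^{d+1}$, supported in the interior of $\frac12\B_{d}$, with $\psi(u)=(1,u)$ on $\frac14\B_{d}$. Let $M\geq1$ bound the norms of its first two derivatives. For an integer $m\geq1$, put $\Gamma:=\{0,\ldots,m-1\}^{d}$ and
\[
X(y):=(\psi(my-k))_{k\in\Gamma},\qquad Y:=\bigcup_{k\in\Gamma}\tfrac1m\big(k+\tfrac14\B_{d}\big)\subseteq\sqrt{d}\,\B_{d}.
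\]
The blocks of $X$ have disjoint supports, so its first two derivatives are bounded by $Mm$ and $Mm^{2}$. Define $A:=\{(y,X(y))\mid y\in Y\}$, $h(y,X(y)):=\|y\|^{2}/2$, and $r:=1/(Mm^{2})$.

If $\|w\|\leq r$, the function $y\mapsto\|y\|^{2}/2-w'(y,X(y))$ is convex on $\R^{d}$. Its gradient $\theta$ at $y\in Y$ has norm at most $\sqrt{d}+2$, and the gradient inequality says that $(\theta,0)+w\in K_{(y,X(y))}$. Thus (\ref{meet}) holds when $Z$ is a regular simplex in $\R^{d}\times\{0\}$ circumscribed about $(\sqrt{d}+2)\B_{d}\times\{0\}$. By Lemma \ref{real}, with $L:=d(\sqrt{d}+2)$, all points of $A$ are isolated with constant $1/(3LMm^{2})$.

The set $A$ is the union of $m^{d}$ flat $d$-dimensional balls of radius at least $1/4$, at mutual distances at least $1$, and it lies in the ball of radius $\rho:=\sqrt{d+2}$ about the origin. Replacing $f$ by $f(\rho\,\cdot)/\rho$ brings it into the unit ball, and changes neither the Lipschitz constants nor the isolation constant. It remains to take $m:=\lfloor(3LM\nu)^{-1/2}\rfloor$.
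\end{proof}

Without convexity, (\ref{def}) only shows that $\Pi f$ expands distances on $E_{\nu}(P)$ by a factor of order $\nu$, which gives the order $\nu^{-(p-1)}$. So convexity halves the exponent. In terms of $N$ well separated points of the unit ball, Theorems \ref{size} and \ref{sizesharp} say that the most favorable position allows a constant of order $N^{-2/(p-1)}$. Example \ref{ex2} shows that this decay disappears when $p$ may grow with $N$.

\section{Bounds for the regular simplex}

Let $A_{N}:=\{e_{1},\ldots,e_{N}\}$ be the canonical basis of $\R^{N}$. We show that prescribing these points costs an additional factor $N^{-1/2}$. Step 2 below is a form of Dudley's counting argument for convex surfaces \cite{Dud}. It loses logarithms because the weights may approach the boundary of $\Delta_{+}^{p}$, and Steps 3 and 4 remove this loss for fixed $p$.

\begin{theorem}[Upper bounds for the simplex]\label{upper}
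For $N\geq2$ and $p\geq2$:\newline
$(i)$ $\nu_{p}(A_{N})\leq\sqrt{p/(N-1)}$.\newline
$(ii)$ $\nu_{p}(A_{N})\leq C(\log N)^{3}\sqrt{p/N}\,N^{-2/(p-1)}$.\newline
$(iii)$ $\nu_{p}(A_{N})\leq C_{p}\,N^{-1/2-2/(p-1)}$.
\end{theorem}

\begin{proof}
Let $(P)$ be normalized with $A_{N}\subseteq E_{\nu}(P)$, and let $d:=p-1$. The barycenter $\overline{x}$ of $A_{N}$ is feasible, and we may assume that $f(\overline{x})=0$.

\textbf{Step 1.} If $\xi\in\partial f_{i}(\overline{x})$, then $f_{i}(e_{j})\geq\xi_{j}-\xi'\overline{x}$ and $\sum_{j}(\xi_{j}-\xi'\overline{x})^{2}\leq\|\xi\|^{2}\leq1$. Therefore
\begin{equation}\label{budget}
\sum_{j=1}^{N}\sum_{i\in I}\min\{f_{i}(e_{j}),0\}^{2}\leq p.
\end{equation}
Taking $x=\overline{x}$ and $\widehat{x}=e_{j}$ in (\ref{def}), we find an $i$ with $f_{i}(e_{j})\leq-\nu\sqrt{1-1/N}$. Hence $\nu^{2}(N-1)\leq p$, which is $(i)$.

Now put
\[
R:=\sqrt{2p/N},\qquad Q:=\sqrt{R/\nu}\geq1,\qquad\varphi:=f/R+2\cdot\mathbf{1},\qquad y_{j}:=\varphi(e_{j}).
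\]
By (\ref{budget}), the set $J:=\{j\mid y_{ji}\geq1,\ \forall i\in I\}$ has at least $N/2$ elements. Also $y_{ji}\leq2+1/R\leq2N$. Lemma \ref{kkt}, with $w=-\nu e_{j}$, provides $\lambda_{j}\in\Delta_{+}^{p}$ such that
\begin{equation}\label{margin}
\lambda_{j}'(\varphi(x)-y_{j})\geq(1-x_{j})/Q^{2}\geq0,\quad\forall x\in\conv A_{N}.
\end{equation}
Evaluating at $\overline{x}$ and at the vertices, we get
\begin{equation}\label{mono}
\lambda_{j}'y_{j}\leq2\qquad\text{and}\qquad(\lambda_{j}-\lambda_{l})'(y_{l}-y_{j})\geq2/Q^{2}\quad(j\neq l).
\end{equation}

\textbf{Step 2.} For a vector $k=(k_{1},\ldots,k_{p})$ of nonnegative integers, let
\[
J_{k}:=\{j\in J\mid2^{k_{i}}\leq y_{ji}<2^{k_{i}+1},\ \forall i\in I\}.
\]
We consider only nonempty classes, so each $k_{i}$ takes at most $m:=5\log N$ values. By (\ref{mono}),
\begin{equation}\label{weights}
\sum_{i\in I}2^{k_{i}}\lambda_{ji}\leq2,\quad\forall j\in J_{k}.
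\end{equation}
In particular, $k_{i_{0}}\leq1$ for some $i_{0}=i_{0}(k)$, and there are at most $2pm^{d}$ classes. As $j$ runs over $J_{k}$, the number $u_{ji}:=y_{ji}-y_{ji_{0}}$ stays in an interval of length $3\cdot2^{k_{i}}$.

Given positive numbers $\alpha_{i}$, consider the points
\[
\Phi_{j}:=(\alpha_{i}\lambda_{ji}-u_{ji}/\alpha_{i})_{i\neq i_{0}}\in\R^{d},\quad j\in J_{k}.
\]
The entries of $\lambda_{j}-\lambda_{l}$ add up to zero, so for $j\neq l$,
\[
\|\Phi_{j}-\Phi_{l}\|^{2}\geq4\sum_{i\neq i_{0}}(\lambda_{ji}-\lambda_{li})(u_{li}-u_{ji})=4(\lambda_{j}-\lambda_{l})'(y_{l}-y_{j})\geq8/Q^{2}.
\]
Thus a cube of side $2/(Q\sqrt{d})$ contains at most one of them. For $\alpha_{i}:=2^{k_{i}}$ they all lie in a cube of side $5$, by (\ref{weights}). Hence
\begin{equation}\label{count}
|J_{k}|\leq(4Q\sqrt{d})^{d}.
\end{equation}
Summing over the classes gives $N/2\leq2p(4mQ\sqrt{d})^{d}$. Since $(4p)^{2/d}\leq64$, it follows that
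\[
\nu=R/Q^{2}\leq Cd\,m^{2}R\,N^{-2/d}.
\]
This proves $(ii)$ when $d\leq\log N$. When $d>\log N$ we have $N^{-2/d}\geq e^{-2}$, and $(ii)$ follows from $(i)$.

\textbf{Step 3.} We improve (\ref{count}) when $\kappa:=\max_{i}k_{i}\geq3$. Choose $i_{1}$ with $k_{i_{1}}=\kappa$, so that $i_{1}\neq i_{0}$, and put $\delta:=2^{-\kappa/p}$. Divide $J_{k}$ into at most $\lceil1/\delta\rceil^{p}\leq2^{p+\kappa}$ parts, on each of which $y_{ji}$ varies by at most $\delta2^{k_{i}}$ for every $i$. Call a part \emph{small} if it has fewer than $16\cdot4^{-\kappa}R^{-2}$ elements. As $R^{-2}\leq N/4$, the small parts contain at most $2^{p+2-\kappa}N$ indices in total.

Let $j$ belong to a part $\widetilde{J}$ that is not small, and let $\widetilde{x}$ be the barycenter of $\{e_{l}\mid l\in\widetilde{J}\}$. Convexity gives
\[
\varphi_{i}(\widetilde{x})\leq y_{ji}+\delta2^{k_{i}},\quad\forall i\in I.
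\]
Since $\|\widetilde{x}-\overline{x}\|\leq|\widetilde{J}|^{-1/2}\leq2^{\kappa-2}R$, the Lipschitz condition gives
\[
\varphi_{i_{1}}(\widetilde{x})\leq2+2^{\kappa-2}\leq2^{\kappa-1}\leq y_{ji_{1}}-2^{\kappa-1}.
\]
Inserting these estimates into (\ref{margin}) and using (\ref{weights}), we obtain $0\leq2\delta-2^{\kappa-1}\lambda_{ji_{1}}$, that is, $\lambda_{ji_{1}}\leq4\delta2^{-\kappa}$.

We count such indices as in Step 2, but with $\alpha_{i_{1}}:=2^{\kappa}/\sqrt{\delta}$. The coordinate $i_{1}$ of $\Phi_{j}$ now stays in an interval of length $7\sqrt{\delta}$, and the other coordinates are unchanged. Consequently,
\begin{equation}\label{count2}
|J_{k}|\leq2^{p+2-\kappa}N+C_{p}\big(Q^{d-1}+2^{-\kappa/(2p)}Q^{d}\big).
\end{equation}

\textbf{Step 4.} At most $(\kappa+1)^{p}$ vectors $k$ have largest entry $\kappa$. Fix $\kappa_{0}\geq3$, depending only on $p$, such that $\sum_{\kappa\geq\kappa_{0}}(\kappa+1)^{p}2^{p+2-\kappa}\leq1/4$. Use (\ref{count}) for $\kappa<\kappa_{0}$ and (\ref{count2}) for $\kappa\geq\kappa_{0}$. The series $\sum_{\kappa}(\kappa+1)^{p}2^{-\kappa/(2p)}$ converges, so
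\[
N/2\leq N/4+C_{p}\big(Q^{d}+m^{d}Q^{d-1}\big).
\]
If $Q\geq m^{d}$, this yields $N\leq C_{p}Q^{d}$. Otherwise it yields $N\leq C_{p}(5\log N)^{d^{2}}$, so that $N$ is bounded in terms of $p$, and again $N\leq C_{p}Q^{d}$ because $Q\geq1$. Hence $\nu=R/Q^{2}\leq C_{p}N^{-1/2-2/d}$.
\end{proof}

\begin{theorem}[Matching construction for the simplex]\label{simplex}
For $N\geq2$ and $p\geq2$,
\[
\nu_{p}(A_{N})\geq\frac{1}{9(p-1)}\,N^{-\frac12-\frac{2}{p-1}}.
\]
\end{theorem}

\begin{proof}
Let $d:=p-1$ and $\varepsilon:=N^{-1/d}$. The balls of radius $\varepsilon$ around a maximal $\varepsilon$-separated subset of $\B_{d}$ cover $\B_{d}$, so this subset contains $N$ points $q_{1},\ldots,q_{N}$. The matrix $G:=[q_{1}\mid\cdots\mid q_{N}]$ has operator norm at most $\sqrt{N}$. With $h(e_{j}):=\|q_{j}\|^{2}/2$ we have, for $l\neq j$,
\[
h(e_{l})-h(e_{j})-(G'q_{j})'(e_{l}-e_{j})=\tfrac12\|q_{l}-q_{j}\|^{2}\geq\tfrac{\varepsilon^{2}}{3}\|e_{l}-e_{j}\|.
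\]
Thus $G'q_{j}+r\B_{N}\subseteq K_{e_{j}}$ for $r:=\varepsilon^{2}/3$. Apply Lemma \ref{real} with $L:=d\sqrt{N}$, taking for $Z$ the image under $G'$ of a regular simplex circumscribed about $\B_{d}$.
\end{proof}

Returning to Example \ref{ex2}, we see from Theorem \ref{upper}$(i)$ that at most one of its $N$ objectives can be saved if the constant $1$ is to be kept for all $N$-point sets.

\section{Bounds for arbitrary finite sets}

The proof of Theorem \ref{simplex} places the images $Ge_{j}$ at will. This is impossible for a general set, which may have affine dependencies and clusters at many scales. The results of this section make no assumption on the position of the points.

For two objectives we use the \emph{strong polarization inequality} of Mart\'{\i}nez and Ortega-Moreno \cite{MO} (see \cite[Theorem 1]{Amb} for another proof): for any unit vectors $v_{1},\ldots,v_{m}\in\R^{n}$ there is a unit vector $u$, orthogonal to none of them, such that
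\begin{equation}\label{polar}
\sum_{j=1}^{m}(u'v_{j})^{-2}\leq m^{2}.
\end{equation}

\begin{theorem}[Exact order for two objectives]\label{two}
For every $N\geq2$,
\[
\tfrac23N^{-5/2}\leq\nu(N,2)\leq CN^{-5/2}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}$(iii)$. Given an $N$-point set $A$, apply (\ref{polar}) to the directions of its $m=\binom{N}{2}$ pairs, and number the points so that $u'a_{1}<\cdots<u'a_{N}$. For $k<N$ put
\[
s_{k}:=u'(a_{k+1}-a_{k}),\qquad\rho_{k}:=\|a_{k+1}-a_{k}\|/s_{k}\geq1.
\]
By the Cauchy-Schwarz inequality, $\sum_{k}\rho_{k}\leq m\sqrt{N}\leq N^{5/2}/2$. Let $r:=1/\sum_{k}\rho_{k}\leq1$, and define
\[
\theta_{1}:=-1,\quad\theta_{k+1}:=\theta_{k}+2r\rho_{k},\qquad h(a_{1}):=0,\quad h(a_{k+1}):=h(a_{k})+\tfrac12(\theta_{k}+\theta_{k+1})s_{k}.
\]
The numbers $\theta_{k}$ increase from $-1$ to $1$. For $l>j$,
\[
h(a_{l})-h(a_{j})-\theta_{j}u'(a_{l}-a_{j})=\sum_{k=j}^{l-1}\Big(\frac{\theta_{k}+\theta_{k+1}}{2}-\theta_{j}\Big)s_{k}\geq r\sum_{k=j}^{l-1}\rho_{k}s_{k}\geq r\|a_{l}-a_{j}\|.
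\]
For $l<j$ the left-hand side equals $\sum_{k=l}^{j-1}\big(\theta_{j}-\frac{\theta_{k}+\theta_{k+1}}{2}\big)s_{k}$, and the same bound follows. Hence $\theta_{j}u+r\B_{n}\subseteq K_{a_{j}}$. Lemma \ref{real}, with $Z:=\conv\{-u,u\}$ and $L:=1$, gives $\nu_{2}(A)\geq r/3$.
\end{proof}

For more objectives we use two random matrices. The first defines $h$ through a semi-discrete transport problem, as in \cite{AHA}, and makes every cell wide in all but a few directions. The second compensates for those directions. Gaussian matrices and transport have been used before to analyze convex penalties in signal recovery \cite{CRPW}, \cite{CM}. A feature of the present setting is that the number of rows may stay bounded as $N$ grows.

We need two standard estimates for a standard Gaussian vector $\gamma\in\R^{k}$ and $s>0$:
\begin{equation}\label{gauss}
\Pr\{\|\gamma\|\geq\sqrt{k}+s\}\leq e^{-s^{2}/2},\qquad\Pr\{\|\gamma\|\leq s\}\leq(2s/\sqrt{k})^{k}.
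\end{equation}
Integrating the second one gives, for integers $k>\ell\geq1$,
\begin{equation}\label{moment}
\mathbb{E}\|\gamma\|^{-\ell}\leq\Big(\frac{2}{\sqrt{k}}\Big)^{\ell}\Big(1+\frac{\ell}{k-\ell}\Big)\leq\Big(\frac{4}{\sqrt{\ell}}\Big)^{\ell}.
\end{equation}
We also use the fact that, for $0<\delta\leq1$, the unit sphere of a space of dimension at most $\ell$ has a $\delta$-net with at most $(3/\delta)^{\ell}$ points.

\begin{theorem}[Construction via random projections]\label{random}
Let $A\subset\R^{n}$ have $N\geq2$ points, and let $\ell\geq1$ be an integer. Then
\[
\nu_{8\ell}(A)\geq\frac{c}{\sqrt{\ell n}}\,N^{-6/\ell}.
\]
In particular, $\nu(N,8\ell)\geq c(\ell N)^{-1/2}N^{-6/\ell}$.
\end{theorem}

\begin{proof}
The last assertion follows by working in the affine hull of $A$. By Example \ref{ex1} we may assume that $n\geq\ell$. Put $\tau:=N^{1/\ell}$.

\textbf{Step 1.} Let $G$ be a $2\ell\times n$ matrix with independent standard Gaussian entries. For an $\ell$-dimensional subspace $V$, let $\mathcal{J}(V)$ be the factor by which $G$ multiplies $\ell$-dimensional volumes in $V$. By Gram-Schmidt orthogonalization, $\mathcal{J}(V)$ is distributed as the product of the norms of independent standard Gaussian vectors of dimensions $2\ell,2\ell-1,\ldots,\ell+1$. So (\ref{moment}) gives $\mathbb{E}\,\mathcal{J}(V)^{-\ell}\leq(4/\sqrt{\ell})^{\ell^{2}}$. By Markov's inequality, the bound
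\begin{equation}\label{jac}
\mathcal{J}(V)\geq\big(\sqrt{\ell}/(16\tau^{2})\big)^{\ell}
\end{equation}
fails with probability at most $4^{-\ell^{2}}N^{-2\ell}$.

At most $N^{\ell+1}$ subspaces of dimension $\ell$ have the form $\operatorname{span}\{b_{1}-a,\ldots,b_{\ell}-a\}$ with $a,b_{1},\ldots,b_{\ell}\in A$. Hence (\ref{jac}) holds for all of them with probability at least $3/4$. By (\ref{gauss}), all rows of $G$ have norm at most $5\sqrt{n}$, except with probability at most $2\ell e^{-8n}<1/4$. Almost surely, $G$ is injective on $A$. We fix a matrix $G$ with these three properties.

\textbf{Step 2.} We claim that there is $h:A\to\R$ for which each of the convex sets
\[
U_{a}:=\{\theta\in\B_{2\ell}\mid G'\theta\in K_{a}\}
\]
has volume $\omega_{2\ell}/N$. Note that $U_{a}$ consists of those $\theta\in\B_{2\ell}$ for which $b=a$ maximizes $\theta'Gb-h(b)$. Following \cite{AHA}, consider the convex function
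\[
\Psi(h):=\frac{1}{\omega_{2\ell}}\int_{\B_{2\ell}}\max_{b\in A}\{\theta'Gb-h(b)\}\,d\theta+\frac1N\sum_{b\in A}h(b).
\]
It is unchanged when a constant is added to $h$, and $\Psi(h)\geq\frac1N\max h-\max_{b}\|Gb\|$ when $\min h=0$. So it has a minimizer. Since $G$ is injective on $A$, ties in the maximum occur on a null set. Thus $\Psi$ is differentiable, with partial derivatives $1/N-\vol(U_{a})/\omega_{2\ell}$, and the claim follows.

Next we symmetrize $U_{a}$ by an averaging argument of Stein \cite{Ste}. The function $\theta\mapsto\vol(U_{a}\cap(2\theta-U_{a}))$ vanishes outside $U_{a}$, and its integral is $4^{-\ell}\vol(U_{a})^{2}$. Hence there is $\theta_{a}\in U_{a}$ such that the symmetric set $D_{a}:=(U_{a}-\theta_{a})\cap(\theta_{a}-U_{a})$ satisfies
\begin{equation}\label{vol}
D_{a}\subseteq\tfrac12(U_{a}-U_{a})\subseteq\B_{2\ell},\qquad\vol(D_{a})\geq4^{-\ell}\omega_{2\ell}/N.
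\end{equation}

\textbf{Step 3.} For $b\in A\setminus\{a\}$, let $\sigma_{ab}:=h(b)-h(a)-\theta_{a}'G(b-a)$. If $\theta\in D_{a}$, then $\theta_{a}\pm\theta\in U_{a}$, and so $|\theta'G(b-a)|\leq\sigma_{ab}$. As $D_{a}$ has positive volume, $\sigma_{ab}>0$. With $v_{ab}:=(b-a)/\sigma_{ab}$, we have $|\theta'Gv_{ab}|\leq1$ on $D_{a}$, and
\begin{equation}\label{cell}
K_{a}=G'\theta_{a}+\{z\in\R^{n}\mid z'v_{ab}\leq1,\ \forall b\neq a\}.
\end{equation}
We claim that for each $a$ there is a subspace $W_{a}$, of dimension less than $\ell$, such that all the vectors $v_{ab}$ are within distance $\Lambda:=128\tau^{3}$ of $W_{a}$.

Otherwise, we can choose $\ell$ of these vectors one after another, each at distance greater than $\Lambda$ from the span of its predecessors. They span one of the subspaces $V$ of Step 1, and a parallelotope of volume greater than $\Lambda^{\ell}$. The corresponding $\ell$ inequalities $|\theta'Gv_{ab}|\leq1$ cut out of $GV$ a parallelotope of volume less than $2^{\ell}/(\mathcal{J}(V)\Lambda^{\ell})$. The set $D_{a}$ lies in the product of this parallelotope with the unit ball of $(GV)^{\perp}$. Moreover, $\omega_{\ell}\leq\ell^{\ell/2}\omega_{2\ell}$, because $\B_{2\ell}$ contains the product of $2^{-1/2}\B_{\ell}$ with a cube of side $\sqrt{2/\ell}$. Using (\ref{jac}), we get
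\[
\vol(D_{a})<\frac{2^{\ell}\omega_{\ell}}{\mathcal{J}(V)\Lambda^{\ell}}\leq\Big(\frac{32\tau^{2}}{\Lambda}\Big)^{\ell}\omega_{2\ell}=4^{-\ell}\omega_{2\ell}/N,
\]
in contradiction with (\ref{vol}). So the claim holds. We write $v_{ab}^{\perp}$ for the component of $v_{ab}$ orthogonal to $W_{a}$; its norm is at most $\Lambda$.

\textbf{Step 4.} Put $M:=12\tau\sqrt{\ell}$ and $\delta:=1/(20000\tau^{3})$. We show that there is a $2\ell\times n$ matrix $\widetilde{G}$, with rows of norm at most $5\sqrt{n}$, such that for all distinct $a,b\in A$,
\begin{equation}\label{second}
\|\widetilde{G}v_{ab}^{\perp}\|\leq M\Lambda\qquad\text{and}\qquad\|\widetilde{G}v\|\geq\delta M\|v\|,\ \forall v\in W_{a}.
\end{equation}
Take $\widetilde{G}$ standard Gaussian. The condition on the rows fails with probability less than $1/4$.

Consider the normalizations of the nonzero vectors $v_{ab}^{\perp}$, together with a $\frac12$-net of the unit sphere of each $W_{a}$. These are at most $N^{2}+6^{\ell}N$ unit vectors. By (\ref{gauss}) and the inequality $\tau^{2}\geq1+2\log\tau$, the image of any one of them has norm greater than $M/2$ with probability at most $e^{-8\ell\tau^{2}}\leq e^{-8\ell}N^{-16}$. Thus, except with probability less than $1/4$, the first inequality in (\ref{second}) holds and $\widetilde{G}$ has norm at most $M$ on every $W_{a}$.

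Now take a $\delta$-net of the unit sphere of each $W_{a}$. By (\ref{gauss}), the probability that some point of these nets has an image of norm less than $2\delta M$ is at most
\[
N\Big(\frac{3}{\delta}\Big)^{\ell}\Big(\frac{4\delta M}{\sqrt{2\ell}}\Big)^{2\ell}=(3456\,\tau^{3}\delta)^{\ell}<\frac14.
\]
Outside the three exceptional events, every unit vector $v\in W_{a}$ satisfies $\|\widetilde{G}v\|\geq2\delta M-\delta M$. This proves (\ref{second}).

\textbf{Step 5.} Let $r:=\delta/(2\Lambda)$, $a\in A$ and $w\in r\B_{n}$. The adjoint of the restriction of $\widetilde{G}$ to $W_{a}$ sends $\zeta\in\R^{2\ell}$ to the projection of $\widetilde{G}'\zeta$ onto $W_{a}$. By (\ref{second}), it has a right inverse of norm at most $1/(\delta M)$. Hence there is $\zeta$, with $\|\zeta\|\leq r/(\delta M)\leq1$, such that $z:=\widetilde{G}'\zeta+w$ is orthogonal to $W_{a}$. For $b\neq a$,
\[
z'v_{ab}=z'v_{ab}^{\perp}\leq\|\zeta\|M\Lambda+r\Lambda\leq2r\Lambda/\delta=1.
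\]
By (\ref{cell}), $G'\theta_{a}+\widetilde{G}'\zeta+w\in K_{a}$.

The absolute values of the entries of $(\theta_{a},\zeta)$ add up to at most $2\sqrt{2\ell}\leq3\sqrt{\ell}$. Therefore (\ref{meet}) holds when $z_{1},\ldots,z_{8\ell}$ are the rows of $G$ and $\widetilde{G}$ multiplied by $\pm3\sqrt{\ell}$. Lemma \ref{real}, with $L:=15\sqrt{\ell n}$, gives $\nu_{8\ell}(A)\geq r/(3L)=c\,\tau^{-6}/\sqrt{\ell n}$.
\end{proof}

\begin{theorem}[Worst case for any number of objectives]\label{main}
There are absolute constants $c,C>0$ such that, for $2\leq p\leq N$,
\[
\frac{c}{\log(2N/p)}\sqrt{\frac{p}{N}}\;N^{-\frac{96}{p}}\leq\nu(N,p)\leq C(\log N)^{3}\sqrt{\frac{p}{N}}\;N^{-\frac{2}{p-1}}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}$(ii)$, and for $p<8$ the lower bound follows from Theorem \ref{two}. For $p\geq8$, put
\[
\kappa:=\lceil\log(2N/p)\rceil,\quad\ell:=\min\{\kappa,\lfloor p/8\rfloor\},\quad q:=\lfloor p/(8\ell)\rfloor,\quad m:=\lceil N/q\rceil.
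\]
Then $q\geq p/(16\ell)$, $2\leq m\leq N$, and $m\leq32\ell N/p$. Lemma \ref{union}$(ii)$ and Theorem \ref{random} give
\[
\nu(N,p)\geq\nu(qm,8\ell q)\geq\tfrac13\nu(m,8\ell)\geq\frac{c}{\ell}\sqrt{\frac{p}{N}}\;m^{-6/\ell}.
\]
If $\ell=\kappa$, then $m\leq16\ell e^{\ell}$, so $m^{-6/\ell}\geq c$. Otherwise $\ell\geq p/16$, so $m^{-6/\ell}\geq N^{-96/p}$. In both cases $\ell\leq3\log(2N/p)$.
\end{proof}

For $0<\nu\leq1$, let $p(N,\nu)$ be the least $p$ with $\nu(N,p)\geq\nu$. Uniqueness in the scalar case and Example \ref{ex2} show that $2\leq p(N,\nu)\leq N$.

\begin{corollary}[Threshold for the number of objectives]\label{threshold}
There are absolute constants $C$ and $N_{0}$ such that:\newline
$(i)$ If $N\geq2$ and $N^{-1/2}\leq\nu\leq1$, then
\[
\nu^{2}(N-1)\leq p(N,\nu)\leq C\nu^{2}N\log^{2}(2/\nu).
\]
$(ii)$ If $N\geq N_{0}$ and $0<\nu\leq N^{-1/2}(\log N)^{-4}$, then, with $s:=\log\big(1/(\nu\sqrt{N})\big)$,
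\[
1+\frac{\log N}{s}\leq p(N,\nu)\leq2+192\,\frac{\log N}{s}.
\]
\end{corollary}

\begin{proof}
$(i)$ The lower bound is Theorem \ref{upper}$(i)$. For the upper bound, let $p:=\lceil B\nu^{2}N\log^{2}(2/\nu)\rceil$, where $B$ is a large absolute constant. We may assume that $p\leq N$. Then $\log(2N/p)\leq2\log(2/\nu)$, and
\[
\log N\leq\nu^{2}N+2\log(2/\nu)\leq5\nu^{2}N\log^{2}(2/\nu)\leq5p/B.
\]
So $N^{-96/p}\geq1/2$ for large $B$, and Theorem \ref{main} gives $\nu(N,p)\geq c\sqrt{B}\,\nu/4\geq\nu$.

$(ii)$ Here $e^{s}\geq(\log N)^{4}$. Let $p:=p(N,\nu)$. If $p\geq\log N$, the lower bound holds for large $N$. If $p<\log N$, Theorem \ref{main} gives, for large $N$,
\[
e^{-s}\leq C(\log N)^{7/2}N^{-2/(p-1)}\leq e^{s}N^{-2/(p-1)},
\]
and so $p-1\geq(\log N)/s$. Conversely, let $p:=1+\lceil192(\log N)/s\rceil$, so that $N^{-96/p}\geq e^{-s/2}$. For large $N$ we have $p\leq N$ and $c/\log(2N/p)\geq e^{-s/2}$. Theorem \ref{main} then gives $\nu(N,p)\geq e^{-s}N^{-1/2}=\nu$.
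\end{proof}

We can now reconsider Example \ref{ex1}. It isolates any $N$ points with constant $N^{-1/2}$ by means of $2(N-1)$ objectives. Corollary \ref{threshold} achieves the same constant with $O(\log^{2}N)$ objectives, and the constant $N^{-1/2-\eta}$, for fixed $\eta>0$ and large $N$, with $O(1+1/\eta)$ objectives. On the other side of the threshold, the constant $N^{-1/2+\eta}$, with $0<\eta\leq1/2$, requires at least $N^{2\eta}/2$ objectives in the worst case. The final remark shows that convexity is responsible for this growth.

\begin{remark}
With nonconvex $1$-Lipschitz objectives, $O(\log N)$ of them isolate any $N$-point set $A$ with constant $c/\sqrt{\log N}$. The argument is the one used for terminal embeddings in \cite{EFN}. Take $\lceil C\log N\rceil$ independent standard Gaussian vectors $\gamma_{i}$. A union bound shows that, with positive probability, every direction $v=(b-a)/\|b-a\|$ determined by distinct $a,b\in A$ satisfies $\max_{i}\gamma_{i}'v\geq1$ and $\max_{i}|\gamma_{i}'v|\leq1/\nu_{0}$, where $\nu_{0}:=c/\sqrt{\log N}\leq1$. The functions $x\mapsto\nu_{0}\gamma_{i}'x$ are then $1$-Lipschitz on $A$. Extend them from $A$ to $1$-Lipschitz functions on $\R^{n}$, and add $d_{A}$ as a further objective. Comparing $x$ with a nearest point of $A$, we obtain, for every $a\in A$,
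\[
\max_{i}\{f_{i}(x)-f_{i}(a)\}\geq\max\{d_{A}(x),\ \nu_{0}\|x-a\|-2d_{A}(x)\}\geq\frac{\nu_{0}}{3}\|x-a\|.
\]
By Theorem \ref{upper}$(i)$, a normalized convex MOSIP problem needs at least $cN/\log N$ objectives to do the same for $A_{N}$.
\end{remark}

\end{document}
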